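\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{{\tt x}}
\newcommand{\y}{{\tt y}}
\newcommand{\z}{{\tt z}}
\newcommand{\vt}{{\tt t}}
\newcommand{\TM}{\mathsf{M}}
\newcommand{\Cm}{C^{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{ques}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title[Lifting polynomials and free spectrahedrops]
{Lifting polynomials and the undecidability of\\
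containment for free spectrahedrops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Klep and Nie certify that one projected spectrahedron (a spectrahedrop)
lies in another by substituting polynomials for the lifting variables.
We determine how far this idea reaches when the variables are Hermitian
matrices of arbitrary size. If the inner set is a fixed free polytope,
there is a dichotomy. For a join of points and quadrilaterals, every strict
containment has a certificate with lifting polynomials, and containment is
decidable. For every other rational polytope, such as a pentagon or the
three-dimensional cube, the certificate is incomplete, and containment and
equality are undecidable. For symmetric free spectrahedrops in $n$
variables, quadratic lifting polynomials decide containment up to the factor
$2\sqrt n$ by one semidefinite program, while for large $n$ no algorithm
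achieves the factor $n^{1/2-\eps}$. The negative results rest on the theorem
$\mathrm{MIP}^*=\mathrm{RE}$.
\end{abstract}

\maketitle

\section{Introduction}

Many problems in optimization and control ask whether one convex set lies
inside another. For spectrahedra, the solution sets of linear matrix
inequalities, this is co-NP-hard \cite{KTT}, even when the inner set is a
cube \cite{BTN}. A standard remedy is to let the variables be matrices.
Write $\mc H^\nu$ for the Hermitian $\nu\times\nu$ matrices. A linear pencil
$A(\x)=A_0+\x_1A_1+\cdots+\x_nA_n$ with Hermitian coefficients is evaluated
at $X\in(\mc H^\nu)^n$ by
\[
A(X):=A_0\otimes I+A_1\otimes X_1+\cdots+A_n\otimes X_n .
\]
The tuples of all sizes with $A(X)\succeq0$ form the \emph{free
spectrahedron} $\mc D_A$. When $A_0\succ0$, Helton, Klep and McCullough
\cite{HKM12,HKM13} showed that $\mc D_A\subseteq\mc D_B$ is equivalent to
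the feasibility of one semidefinite program. The same holds when the inner
set is replaced by a projection \cite{HKM17}. The relation between scalar
and matricial containment is studied in \cite{DDSS,FNT17}.

In applications the outer set is often a projection too. Joint
measurability of quantum observables is an example \cite{BN}. Linear pencils
$A(\x,\y)$ and $B(\x,\z)$ define the \emph{free spectrahedrops}
\[
\mc P_A:=\{X:\ \exists Y,\ A(X,Y)\succeq0\},\qquad
\mc P_B:=\{X:\ \exists Z,\ B(X,Z)\succeq0\},
\]
where $Y,Z$ are Hermitian tuples of the same size as $X$. We study the
containment
\begin{equation}\label{eq:cont}
\mc P_A\subseteq\mc P_B .
\end{equation}

For scalar variables this problem was considered by Kellner \cite{Kel} and by
Klep and Nie \cite{KN}. The latter introduced the certificate
\begin{equation}\label{eq:cert}
B(\x,p(\x))=V_0(\x,\y)^*V_0(\x,\y)+\sum_{i\ge1}V_i(\x,\y)^*A(\x,\y)V_i(\x,\y),
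\end{equation}
where the $V_i$ are matrix polynomials and $p$ is a tuple of \emph{lifting
polynomials}. By \cite[Theorem 4.1]{KN}, under an archimedean hypothesis
such a certificate exists whenever the containment is strict. They applied
this to the matrix cube problem for spectrahedrops, and asked for a
certificate for the equality of two spectrahedrops.

The identity \eqref{eq:cert} also makes sense in noncommuting variables, with
$p$ Hermitian, and it then proves \eqref{eq:cont} for all matrix sizes. We
read it in this way from now on. The strictness condition becomes
\begin{equation}\label{eq:strict}
\exists\,\eps>0\quad\forall X\in\mc P_A\quad\exists Z:\qquad B(X,Z)\succeq\eps I .
\end{equation}
Positivstellens\"atze tend to improve in free variables. Does
\eqref{eq:strict} imply \eqref{eq:cert}? If it does not, is there a better
certificate, and how accurately can \eqref{eq:cont} be checked at all?

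\subsection*{Contributions}

Let $\Delta\subseteq\R^n$ be a full-dimensional polytope with rational
vertices. Its facet inequalities form a diagonal pencil, which defines the
\emph{free polytope} $\mc D_\Delta$. A \emph{join} is the convex hull of
polytopes lying in affinely independent subspaces. Our main results are the
following.

\begin{enumerate}[label={\rm(\Roman*)}]
\item The Klep--Nie theorem holds for the inner set $\mc D_\Delta$, that is,
\eqref{eq:strict} implies \eqref{eq:cert} for every $B$, if and only if
$\Delta$ is a join of points and quadrilaterals. For these polytopes,
containment can be tested on $2\times2$ matrices. See
Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

\item For every other $\Delta$, it is undecidable whether
$\mc D_\Delta\subseteq\mc P_B$, and whether $\mc D_\Delta=\mc P_B$. Both
problems are equivalent to the complement of the halting problem, so neither
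has a complete system of machine-checkable certificates. This answers the
matricial form of the equality question of \cite{KN} negatively, already in
two variables. The matrix cube problem for free spectrahedrops is decidable
exactly in dimensions $n\le2$.

\item Suppose that $A_0\succ0$ and that $\mc P_A=-\mc P_A$ is bounded. If
$2\sqrt n\,\mc P_A\subseteq\mc P_B$, then \eqref{eq:cert} holds with quadratic
lifting polynomials (Theorem~\ref{thm:quad}). So one semidefinite program
decides containment up to the factor $2\sqrt n$. For each large $n$, no
algorithm, whatever its running time, achieves the factor
$\sqrt n\,e^{-c\sqrt{\log n}}$ (Theorem~\ref{thm:gap}).
\end{enumerate}

The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of
Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY}, which refuted
Kirchberg's conjecture \cite{Kir}. That conjecture was linked to matrix
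completion and interpolation in $C^*$-algebras in \cite{FKP,Kav}, to free
cubes in \cite{FKPT}, and to computability in \cite{FNT14}; see also
\cite{MSZ}. If both sets and the number of variables are allowed to vary,
undecidability of \eqref{eq:cont} follows quickly from \cite{JNVWY} and
\cite{HKM12}. The work here lies in the classification and in the sharp
exponent. The exponent also measures by how much Kirchberg's conjecture fails
on tensors of rank $n$ (Corollary~\ref{cor:kirch}).

Section~\ref{sc:pre} collects the tools. Section~\ref{sc:poly} proves the
dichotomy and gives examples. Section~\ref{sc:approx} treats approximate
containment. Section~\ref{sc:con} contains the application to tensor norms
and some open questions.

\section{Preliminaries}\label{sc:pre}

We recall two known theorems and put them in the form that we need.

\subsection{Notation}

The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$,
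$\|\cdot\|_1$ and $\|\cdot\|_2$. The entrywise conjugate of $M$ is
$\overline M$. A \emph{density matrix} is positive semidefinite of trace one.
Polynomials are in noncommuting Hermitian variables and have complex scalar
or matrix coefficients. Inputs and outputs of algorithms have coefficients in
$\Q(\mathrm i)$. The constants in $O(\cdot)$ can be computed from the
polynomials and polytopes at hand. They never depend on the matrices that are
substituted, or on their size.

For a set $\mc K$ of matrix tuples, $\mc K(\nu)$ is the subset of tuples of
size $\nu$. We call $\mc K$ \emph{symmetric} if $\mc K=-\mc K$. A free
spectrahedrop is \emph{matrix convex}: together with tuples $X^{(j)}$ it
contains $\sum_jR_j^*X^{(j)}R_j$ whenever $\sum_jR_j^*R_j=I$. We use
auxiliary variables $\vt=(\vt_1,\ldots,\vt_k)$. They range over the free cube
$\mc C$ of all $k$-tuples $T$ of Hermitian contractions.

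\subsection{Convex Positivstellensatz}

\begin{theorem}[{\cite{HKM12}, \cite[Theorem 2.4]{HKM17}}]\label{thm:hkm}
Let $L$ be a linear pencil with $L(0)\succ0$, and let $q$ be a Hermitian
matrix polynomial of degree at most $2d+1$. Then $q\succeq0$ on $\mc D_L$ if
and only if $q=V_0^*V_0+\sum_iV_i^*LV_i$ for finitely many matrix polynomials
$V_i$ of degree at most $d$.
\end{theorem}

Thus, when $A_0\succ0$, a tuple $p$ occurs in a certificate \eqref{eq:cert}
exactly when $B(X,p(X))\succeq0$ on $\mc P_A$. For a fixed degree, the
existence of \eqref{eq:cert} is a semidefinite feasibility problem, and is
decidable by Tarski's theorem. Hence the pairs $(A,B)$ that have a
certificate form a recursively enumerable set.

Theorem~\ref{thm:hkm} also produces free spectrahedrops, by the usual Gram
and moment matrix constructions.

\begin{lemma}\label{lem:pencil}
\begin{enumerate}[label={\rm(\alph*)}]
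\item From Hermitian matrix polynomials $b_0,\ldots,b_n$ in $\vt$ one can
compute a pencil $B(\x,\z)$ such that $X\in\mc P_B$ if and only if
\[
b_0(T)\otimes I+\sum_{i=1}^nb_i(T)\otimes X_i\succeq0\qquad\text{for all }T\in\mc C .
\]
Moreover, there is $c>0$ such that, if the left side is $\succeq\eta I$ for
some $\eta>0$ and all $T\in\mc C$, then $B(X,Z)\succeq c\eta I$ for some $Z$.

\item Let $a_i=a_i^0\oplus(-a_i^0)$, $1\le i\le n$, be linearly independent
Hermitian matrix polynomials in $\vt$. One can compute a pencil $A(\x,\y)$
with $A_0\succ0$ such that $\mc P_A$ is symmetric, contains $a(T)$ for all
$T\in\mc C$, and satisfies
\[
\Big\|\sum_iX_i\otimes M_i\Big\|\le\sup_{T\in\mc C}\Big\|\sum_ia_i(T)\otimes M_i\Big\|
\]
for all $X\in\mc P_A$ and all Hermitian tuples $M$. In particular, $\mc P_A$
is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mc V$ be the space of $N\times N$ matrix polynomials of degree at most
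$2d+1$, chosen to contain the given ones. Let $g$ range over $1$ and the
$1\pm\vt_j$, and let $u,w$ range over words of length at most $d$. Let
$\mc G$ be the algebra of block diagonal matrices
$G=\bigoplus_g(G^g_{uw})_{u,w}$ with $G^g_{uw}\in\C^{N\times N}$, and put
\[
\Gamma:\mc G\to\mc V,\qquad \Gamma(G):=\sum_{g,u,w}G^g_{uw}\,u^*gw .
\]
This map is onto and preserves adjoints. By Theorem~\ref{thm:hkm}, a
Hermitian $q\in\mc V\otimes\C^{\nu\times\nu}$ is positive semidefinite on
$\mc C$ if and only if $q=(\Gamma\otimes\mathrm{id})(G)$ with $G\succeq0$.

(a) Take Hermitian preimages of $b_0,\ldots,b_n$ as $B_0,\ldots,B_n$, and a
Hermitian basis of $\ker\Gamma$ as the coefficients of $\z$. The Hermitian
preimages of $b_0\otimes I+\sum b_i\otimes X_i$ are then exactly the matrices
$B(X,Z)$. This proves the first claim. For large $\kappa$ we have
$\kappa I-\Gamma(I)=\Gamma(G')$ with $G'\succeq0$. So $I$ has the preimage
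$(I+G')/\kappa$, and $c=1/\kappa$ gives the second claim.

(b) Consider unital, adjoint preserving linear maps
$\Lambda:\mc V\to\C^{\nu\times\nu}$ for which $\Lambda\circ\Gamma$ is
completely positive. Evaluations at points of $\mc C$ are examples. If
$0\ne G\succeq0$, then $\tr\Gamma(G)(T)>0$ at some rational interior point
$T$ of $\mc C$. By compactness, some finite average $\Lambda_0$ of normalized
traces of such evaluations makes $\Lambda_0\circ\Gamma$ faithful. It can be
found by search, and $\Lambda_0(a_i)=0$.

Extend $a_1,\ldots,a_n$ by elements $a'_j$ to a Hermitian basis of
$\ker\Lambda_0$. The Choi matrix of $\Lambda\circ\Gamma$ is a linear pencil
$A$ evaluated at $X_i=\Lambda(a_i)$, $Y_j=\Lambda(a_j')$, and $A_0\succ0$.
Exchanging the two summands of the $a_i$ shows that $\mc P_A$ is symmetric.
If $\omega$ is the supremum in the statement, then the polynomials
$\omega I\pm\sum a_i\otimes M_i$ have positive semidefinite preimages.
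Applying $\Lambda\otimes\mathrm{id}$ gives the inequality.
\end{proof}

\subsection{The halting problem and almost commuting matrices}

In a two-player game, a pair of questions $(q,q')$ is drawn from a finite
distribution, and the players give answers $a,a'$ from a finite set
$\mathsf A$. Call $(q,a,q',a')$ \emph{losing} if $(q,q')$ has positive
probability and the answers are rejected. A finite-dimensional strategy
consists of a matrix $\xi$ with $\|\xi\|_2=1$ and positive semidefinite
matrices with $\sum_aM_{qa}=\sum_{a'}M'_{q'a'}=I$. It answers $(a,a')$ with
probability $\tr(\xi^*M_{qa}\xi M'_{q'a'})$.

\begin{theorem}[\cite{JNVWY}]\label{thm:mip}
From a Turing machine $\TM$ one can compute a game with the following
properties. If $\TM$ halts, there are projection matrices $P_{qa}$ with
$\sum_aP_{qa}=I$ and $P_{qa}P_{q'a'}=0$ for all losing $(q,a,q',a')$. If
$\TM$ does not halt, every finite-dimensional strategy loses with probability
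at least $1/2$.
\end{theorem}

The projections come from the perfect projective and consistent strategy
constructed in \cite{JNVWY}, restricted to the support of its state.

Let $J$ be the $k\times k$ matrix of ones, and set
\[
\alpha_1:=\diag(1,\ldots,k),\qquad \alpha_2:=\diag(\vt_1,\ldots,\vt_k)+J+2I .
\]
Both are $\succeq I$ on $\mc C$.

\begin{prop}\label{pro:halt}
From $\TM$ one can compute $k$, a sum of Hermitian squares $r(\vt)$, and
rational numbers $\delta,\delta'>0$ with the following properties.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $\TM$ halts, then $r(T)=0$ for some tuple $T$ of projection matrices.
\item If $\TM$ does not halt, there are no $T\in\mc C$ and Hermitian $\xi$ with
\[
\|\xi\|_2=1,\qquad\max_j\|[T_j,\xi]\|_2\le\delta,\qquad\tr(\xi\, r(T)\xi)\le\delta^2 .
\]
\item If $\TM$ does not halt, there are no $T\in\mc C$ and density matrix
$\rho$ with
\[
\max_{j=1,2}\|[\rho,\alpha_j(T)]\|_1\le\delta',\qquad
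\tr\big(\rho\,(I_k\otimes r(T))\big)\le\delta' .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Take one variable $\vt_{qa}$ for each question and answer. Put
$\delta=1/(10|\mathsf A|)$ and
\[
r:=\sum_q\Big(1-\sum_a\vt_{qa}^2\Big)^2+
\sum_{\text{losing}}(\vt_{qa}\vt_{q'a'})^*(\vt_{qa}\vt_{q'a'}).
\]
Then (a) is clear.

Suppose $T,\xi$ are as in (b). Let $S_q=\sum_aT_{qa}^2$ and
$\tilde T_{qa}=T_{qa}g(S_q)$, where $g(s)=\min(1,s^{-1/2})$. Both players use
the operators $\tilde T_{qa}^*\tilde T_{qa}$. These sum to $I-(I-S_q)_+$, and
on the remaining outcome the player answers arbitrarily. Since
$\|(I-S_q)\xi\|_2\le\delta$, that outcome has probability at most $\delta$
for each player. As $|g(s)-1|\le|s-1|$, every losing quadruple satisfies
\[
\|\tilde T_{qa}\xi\tilde T_{q'a'}^*\|_2\le\|T_{qa}\xi T_{q'a'}\|_2+2\delta
\le\|T_{qa}T_{q'a'}\xi\|_2+3\delta\le4\delta .
\]
So the players lose with probability at most
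$16|\mathsf A|^2\delta^2+2\delta<1/2$. This contradicts Theorem~\ref{thm:mip}.

Suppose $T,\rho$ are as in (c), and write $\rho=(\rho_{ij})_{i,j\le k}$. The
blocks of $[\rho,\alpha_1]$ are $(j-i)\rho_{ij}$. Hence $\rho$ is within
$O(\delta')$ of its block diagonal part in trace norm. The commutator of that
part with $\alpha_2(T)$ has blocks $\rho_{ii}-\rho_{jj}$ off the diagonal and
$[\rho_{jj},T_j]$ on it. So the density matrix $\sigma=\sum_j\rho_{jj}$
satisfies $\|[\sigma,T_j]\|_1=O(\delta')$. Put $\xi=\sigma^{1/2}$. The
estimate $|s|\le2|e^{\mathrm is}-1|$ for $|s|\le2$ and the Powers--St{\o}rmer
inequality give
\[
\|[T_j,\xi]\|_2^2\le4\|e^{\mathrm iT_j}\xi e^{-\mathrm iT_j}-\xi\|_2^2
\le4\|e^{\mathrm iT_j}\sigma e^{-\mathrm iT_j}-\sigma\|_1\le4\|[T_j,\sigma]\|_1 .
\]
Also $\tr(\xi\,r(T)\xi)\le\delta'$. For small enough $\delta'$ this
contradicts (b).
\end{proof}

\section{A Lifted Positivstellensatz for Free Polytopes}\label{sc:poly}

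In this section the inner set is $\mc P_A=\mc D_\Delta$. After a translation
we assume that $0$ is interior to $\Delta$, so that $A_0\succ0$. Let $\mc J$
be the class of joins of points and quadrilaterals.

\begin{theorem}\label{thm:main}
Let $\Delta\subseteq\R^n$ be a full-dimensional polytope with rational vertices.
\begin{enumerate}[label={\rm(\alph*)}]
\item Suppose $\Delta\in\mc J$, and let $B(\x,\z)$ be a linear pencil. If
$\mc D_\Delta(2)\subseteq\mc P_B$, then $\mc D_\Delta\subseteq\mc P_B$. If
\eqref{eq:strict} holds, then there is a certificate \eqref{eq:cert}.
\item Suppose $\Delta\notin\mc J$. From a Turing machine $\TM$ one can compute
a linear pencil $B(\x,\z)$ such that $\mc D_\Delta\not\subseteq\mc P_B$ if
$\TM$ halts, and \eqref{eq:strict} holds if $\TM$ does not halt.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:main}
For $\Delta$ as above, the following are equivalent:
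\begin{enumerate}[label={\rm(\roman*)}]
\item $\Delta$ is a join of points and quadrilaterals;
\item every pencil $B$ satisfying \eqref{eq:strict} has a certificate \eqref{eq:cert};
\item it is decidable, given $B$, whether $\mc D_\Delta\subseteq\mc P_B$;
\item it is decidable, given $B$, whether $\mc D_\Delta=\mc P_B$.
\end{enumerate}
If they fail, the problems in {\rm(iii)} and {\rm(iv)} are $\Pi^0_1$-complete.
\end{cor}

\begin{proof}
Containment at one matrix size is decidable by Tarski's theorem, so both
problems are in $\Pi_1^0$. Compressing to unit vectors shows that
$\mc P_B\subseteq\mc D_\Delta$ if and only if $\mc P_B(1)\subseteq\Delta$.
Hence Theorem~\ref{thm:main}(a) shows that (i) implies the other statements.

Suppose (i) fails. By Theorem~\ref{thm:main}(b), containment is
$\Pi_1^0$-hard. So is equality, because $\mc D_\Delta\subseteq\mc P_B$ is
equivalent to $\mc D_\Delta=\mc P_{A\oplus B}$. If (ii) held, a search for
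certificates would enumerate the machines that do not halt, which is
impossible.
\end{proof}

We prove Theorem~\ref{thm:main} in the language of cones. Let $E=\R^{n+1}$,
let $e$ be its first coordinate, and let $C$ be the cone over
$\{1\}\times\Delta$. Let $\mc F$ consist of one functional for each facet of
$C$, nonnegative on $C$. Put
\[
\Cm:=\bigcup_\nu\{X\in E\otimes\mc H^\nu:\ \ell(X)\succeq0\text{ for all }\ell\in\mc F\}.
\]
Then $\mc D_\Delta$ is the part of $\Cm$ where $e(X)=I$. The set $\Cm$ is
closed under sums, transposition and congruences $X\mapsto R^*XR$. A linear
map sending one cone into another also respects the associated sets $\Cm$.
Joins of polytopes correspond to direct sums of cones.

\subsection{The case $\Delta$ is a join of points and quadrilaterals}

The argument rests on the classical structure of a pair of symmetries. It was
used for the free square in \cite{FKPT}; for free quadrilaterals see
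\cite{Ev}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The cone over any quadrilateral is linearly isomorphic to
$\{|h_1|,|h_2|\le h_0\}$. So an element of $\Cm$ is a sum of components. Each
is either a generator of a ray tensored with a positive semidefinite matrix,
or a triple $(H_0,H_1,H_2)$ with $\pm H_j\preceq H_0$. Such a triple is the
image under a congruence of $(I,K_1,K_2)$ with Hermitian contractions $K_j$.
Each $K_j$ is a corner of the symmetry
\begin{equation}\label{eq:halmos}
\begin{bmatrix}K_j&(I-K_j^2)^{1/2}\\(I-K_j^2)^{1/2}&-K_j\end{bmatrix}.
\end{equation}
Two symmetries split simultaneously into blocks of size at most two. Hence
every $X\in\mc D_\Delta$ equals $\sum_jR_j^*X^{(j)}R_j$, with $X^{(j)}\in\Cm$
of size at most two and $e(X^{(j)})\succ0$. By congruences we may assume
$e(X^{(j)})=I$, and then $\sum_jR_j^*R_j=I$. Matrix convexity of $\mc P_B$
gives the first claim.

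Now assume \eqref{eq:strict}. Let $\mathbf X$ be the direct sum of all points
of $\mc D_\Delta$, and let $\mc A$ be the unital $C^*$-algebra it generates.
Call an element of $E\otimes\mc A$ \emph{finite} if it equals $\psi(X')$,
with $X'\in\Cm(\nu)$ and $\psi:\C^{\nu\times\nu}\to\mc A$ completely positive.
Sums and congruences of finite elements are finite.

We claim that $\mathbf X$ is a norm limit of finite elements. It suffices to
treat its components. Those along rays are finite. For a triple
$(H_0,H_1,H_2)$, add a small positive scalar to $H_0$ and apply a congruence
to reach $(1,K_1,K_2)$ with $K_j\in\mc A$. The symmetries \eqref{eq:halmos}
generate a $C^*$-subalgebra of $\mc A^{2\times2}$ whose irreducible
representations have dimension at most two. It is therefore nuclear, so its
identity map is a pointwise limit of completely positive factorizations
through matrix algebras. Applying these to the symmetries and taking the
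corner proves the claim.

Let $\psi(X')$ be close to $\mathbf X$. Perturb $X'$ so that $e(X')\succ0$,
and absorb a congruence into $\psi$ so that $X'\in\mc D_\Delta$. Then
$\psi(I)$ is close to $1$, and a congruence close to the identity makes
$\psi$ unital. Choose $Z'$ with $B(X',Z')\succeq\eps I$. Then
$B(\psi(X'),\psi(Z'))\succeq\eps I$. If the approximation is good enough, it
follows that $B(\mathbf X,\psi(Z'))\succeq\frac\eps2I$. Finally, approximate
$\psi(Z')$ by $p(\mathbf X)$ with Hermitian polynomials $p$. Then
$B(X,p(X))\succeq0$ on $\mc D_\Delta$, and Theorem~\ref{thm:hkm} gives
\eqref{eq:cert}.
\end{proof}

\subsection{The case $\Delta$ is not such a join}

A \emph{test} is a finite sum $b=\sum_ib_i(\vt)\otimes\ell_i$, with Hermitian
matrix polynomials $b_i$ and real linear functionals $\ell_i$ on $E$. We
write $e$ also for the test $I\otimes e$. A test is \emph{positive} if
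$\sum_ib_i(T)\otimes\ell_i(X)\succeq0$ for all $T\in\mc C$ and $X\in\Cm$. If a
vector $\xi$ is viewed as a matrix $\Xi$, then
$\langle\xi,(M\otimes H)\xi\rangle=\tr(M\,\Xi H^{\mathsf T}\Xi^*)$. So $b$ is
positive if and only if
\begin{equation}\label{eq:pair}
\langle b(T),\Phi\rangle:=\sum_i\tr\big(b_i(T)\,\ell_i(\Phi)\big)\ge0
\end{equation}
for all $T\in\mc C$ and all $\Phi\in\Cm$ of the same size as $b_i(T)$.

Call $\Delta$ \emph{hard} if from $\TM$ one can compute a test $b$ and a
rational $\eta>0$ such that
\[
\TM\text{ halts}\ \Longrightarrow\ b+\eta e\text{ is not positive},\qquad
\TM\text{ does not halt}\ \Longrightarrow\ b\text{ is positive}.
\]
We show that every $\Delta\notin\mc J$ is hard. For a nonempty proper face
$F$, the \emph{face figure} $\Delta/F$ is a polytope whose cone is the image
of $C$ in $E/\spn F$. Its faces correspond to the faces of $\Delta$ that
contain $F$.

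\begin{lemma}\label{lem:minor}
If a face or a face figure of $\Delta$ is hard, then $\Delta$ is hard.
\end{lemma}

\begin{proof}
Let $C'$ and $e'$ belong to $F$ or to $\Delta/F$. We first find rational
linear maps $\iota:C'\to C$ and $\pi:C\to C'$ with $\pi\iota=\mathrm{id}$.
Let $v$ be relatively interior to $F$, and let $\kappa$ be large. For the
face, $\iota$ is the inclusion and $\pi(x)=\pi_0(x)+\kappa\mu(x)v$. Here
$\pi_0$ is a projection onto $\spn F$, and $\mu\ge0$ is a functional exposing
$F$. For the face figure, $\pi$ is the quotient map and
$\iota(x)=\iota_0(x)+\kappa e'(x)v$, where $\iota_0$ is a linear section. In
both cases the required inclusion need only be checked on finitely many
extreme rays, and there it holds for large $\kappa$.

Choose $\kappa'$ with $e\circ\iota\le\kappa'e'$ on $C'$. If $(b,\eta)$ serves
for $C'$, then $(b\circ\pi,\eta/\kappa')$ serves for $C$.
\end{proof}

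Next we identify the minimal polytopes outside $\mc J$.

\begin{lemma}\label{lem:comb}
Suppose $\Delta\notin\mc J$, while all its proper faces and face figures are
in $\mc J$. Then one of the following holds:
\begin{enumerate}[label={\rm(\Alph*)}]
\item $\Delta$ is simple, and some vertex is nonadjacent to two other vertices;
\item $\dim\Delta\ge3$, and some two vertices lie on no common facet.
\end{enumerate}
\end{lemma}

\begin{proof}
In a member of $\mc J$, every $2$-face is a triangle or a quadrilateral. The
quadrilaterals are factors of the join, so they are pairwise disjoint. Two
vertices are adjacent unless they are opposite in a quadrilateral. The
$3$-dimensional members are tetrahedra and pyramids over quadrilaterals.

If $\dim\Delta\le2$, then $\Delta$ is a polygon with at least five vertices,
and (A) holds.

Let $\dim\Delta=3$, and suppose (B) fails. If there are $m$ vertices and $q$
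quadrilaterals, Euler's formula gives $3m-6-q$ edges and $2m-4-2q$ triangles.
Each pair of vertices is an edge or a diagonal of exactly one quadrilateral.
So $\binom m2=3m-6+q$, that is, $2q=(m-3)(m-4)$. The number of triangles is
nonnegative, so $m\le6$. For $m=4,5$ we would have $\Delta\in\mc J$. For
$m=6$ there are nine edges, every vertex has degree three, and (A) holds.

We now rule out $\dim\Delta\ge4$. Suppose no face is a quadrilateral. Then
$\Delta$ is simplicial. Its vertex figures are simplicial members of $\mc J$
of dimension at least three, hence simplices. Being simple and simplicial,
$\Delta$ is a simplex, a contradiction. So there is a quadrilateral face
$Q=abcd$.

We claim that the edge $ab$, as a vertex of $\Delta/a$, is a one-point factor
of that join. Otherwise it lies in a quadrilateral factor $G/a$. The $3$-face
$G$ is then a pyramid with apex $a$ over a quadrilateral $Q'\ni b$. Since
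$G/a$ is a factor, $G$ and the edge $ad$ generate a face of dimension at most
four. This face contains the distinct quadrilaterals $Q,Q'$, which meet. So
it is not in $\mc J$ and equals $\Delta$. Thus $\dim\Delta=4$, and $\Delta/a$
is a pyramid with base $G/a$ and apex $ad$.

The two facets containing $Q$ are pyramids over $Q$. From $\Delta/a$ we see
that their apexes are the two neighbors of $b$ in $Q'$. Hence $Q'$ is the
smallest face containing these two apexes. Further, $\Delta/ad$ is a
quadrilateral. So $\Delta/d$ is a pyramid with apex $da$, and $dc$ lies in
its base. Repeating the argument with $(d,c)$ in place of $(a,b)$ gives
$c\in Q'$. But then $c$ is adjacent to $a$. This contradiction proves the
claim.

By symmetry, at each vertex of $Q$ both edges of $Q$ are one-point factors of
the vertex figure. Let $U$ be the set of vertices outside $Q$ that are
adjacent to a vertex of $Q$. Each $f\in U$ generates with $Q$ a $3$-face,
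which is a pyramid over $Q$. So $f$ is adjacent to all vertices of $Q$.
Consequently, every facet that meets $Q$ without containing it contains $U$.
These facets cut out the cone over $Q$ in $\spn Q$, and the edges at $a$ span
$E$. Therefore $E=\spn Q\oplus\spn U$.

Let $C'\supseteq C$ be cut out by all facets that meet $Q$. By the above,
$C'$ is the direct sum of the cone over $Q$ and a copy, in $\spn U$, of the
cone over $\Delta/Q$. The extreme rays of this copy correspond to the
$3$-faces containing $Q$, so they are generated by elements of $U$. Hence
$C'=C$. Thus $\Delta$ is the join of $Q$ and a member of $\mc J$, a
contradiction.
\end{proof}

The next proposition is the main step. We perturb a diagonal point of $\Cm$
whose entries are vertices of $\Delta$. A pair of nonadjacent vertices then
forces an approximate commutation relation, and (A) or (B) provides two such
relations on the same matrix. The use of second order perturbation is in the
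spirit of the gadgets of Hamiltonian complexity \cite{KKR}.

\begin{prop}\label{pro:gadget}
If $\Delta$ satisfies {\rm(A)} or {\rm(B)}, then it is hard.
\end{prop}

\begin{proof}
Fix $\TM$ and the data of Proposition~\ref{pro:halt}.

\emph{Step 1: the data.} We will choose the following rational objects:
\begin{itemize}
\item distinct vertices $v_0,\ldots,v_m\in E$, with $e(v_a)=1$;
\item for each $a$, a basis $\mc B_a\subseteq\mc F$ of the annihilator $v_a^\perp$;
\item Hermitian $k\times k$ polynomials $S_a$, with $S_0=I$ and $S_a\succeq I$ on $\mc C$;
\item $E$-valued $k\times k$ polynomials $W_{ab}=W_{ba}^*$, with $W_{aa}=0$.
\end{itemize}
For $\ell\in\mc F$ let $J_\ell=\{a:\ell(v_a)=0\}$, and put
\[
Q^\ell_{ab}:=\sum_{c\notin J_\ell}\frac{\ell(W_{ac})S_c\,\ell(W_{cb})}{\ell(v_c)}
\qquad(a,b\in J_\ell).
\]
We require two properties.
\begin{enumerate}[label={\rm(R\arabic*)}]
\item $\ell(W_{ab})=0$ whenever $\ell\in\mc F$ and $a,b\in J_\ell$.
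\item There are $E$-valued $k\times k$ polynomials $D_{ab}=D_{ba}^*$ such that
$(\ell(D_{ab})-Q^\ell_{ab})_{a,b\in J_\ell}\succeq0$ on $\mc C$ for all
$\ell\in\mc F$, and $\ell(D_{aa})=Q^\ell_{aa}$ for all $\ell\in\mc B_a$.
\end{enumerate}

In case (A), let $m=2$, with $v_1,v_2$ not adjacent to $v_0$. Let $\mc B_a$
consist of all facets through $v_a$. For $j=1,2$ choose $w_j$ in the span of
the smallest face containing $v_0,v_j$, but outside $\spn(v_0,v_j)$. Set
\[
S_j=\alpha_j,\qquad W_{j0}=w_j\otimes I,\qquad W_{12}=0 .
\]
Then (R1) holds. Since $\Delta$ is simple, the facets through both $v_a$ and
$v_b$ are linearly independent. So we can solve $\ell(D_{ab})=Q^\ell_{ab}$
for all of them, which gives (R2).

In case (B), let $m=1$, with $v_0,v_1$ on no common facet. Then (R1) is
automatic. Let $\{a,b\}=\{0,1\}$. For a basis $\mc B\subseteq\mc F$ of
$v_a^\perp$ and a facet $\ell=\sum_{\mu\in\mc B}c_\mu\mu$ through $v_a$,
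consider the real quadratic form
\[
\varphi_{\mc B,\ell}(x):=\sum_{\mu\in\mc B}c_\mu\frac{\mu(x)^2}{\mu(v_b)}-\frac{\ell(x)^2}{\ell(v_b)} .
\]
Choose $w\notin\spn(v_0,v_1)$ at which none of the nonzero forms
$\varphi_{\mc B,\ell}$ vanishes. The polyhedron
\[
\{x\in E/\R v_a:\ \ell(x)\ge\ell(w)^2/\ell(v_b)\text{ for all }\ell\in\mc F\cap v_a^\perp\}
\]
is nonempty and contains no line. Let $\mc B_a$ be a basis among the
constraints that are active at one of its vertices. Then
$\varphi_{\mc B_a,\ell}(w)\ge0$ for all facets $\ell$ through $v_a$. So each
of these forms is either zero or strictly positive at $w$.

As $\dim E\ge4$, there is $w'$ such that $v_0,v_1,w,w'$ are linearly
independent. Set
\[
S_1=I,\qquad W_{10}=w\otimes I+\tau\,w'\otimes(\alpha_1+\mathrm i\alpha_2),\qquad D_{01}=0,
\]
and choose $D_{aa}$ with $\mu(D_{aa})=Q^\mu_{aa}$ for $\mu\in\mc B_a$. Let
$(\varphi_{ij})$ be the symmetric matrix of $\varphi_{\mc B_a,\ell}$, and let
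$W^i$ be the coordinates of $W_{ba}$ in $E$. Then
\[
\ell(D_{aa})-Q^\ell_{aa}=\sum_{i,j}\varphi_{ij}(W^i)^*W^j .
\]
This vanishes if the form is zero. Otherwise it equals
$\varphi_{\mc B_a,\ell}(w)I+O(\tau)$ on $\mc C$. Fix $\tau>0$ so small that
(R2) holds.

\emph{Step 2: the test.} Let $0<\eps\le\theta\le1$ be rational parameters.
The implied constants below do not depend on them. For $\ell\in\mc B_a$, let
$u_{a\ell}$ be the block column with entries, for $0\le c\le m$,
\[
(u_{a\ell})_c:=\begin{cases}
I,&c=a,\\
-\eps\,S_c\,\ell(W_{ca})/\ell(v_c),&c\notin J_\ell,\\
0,&\text{otherwise}.
\end{cases}
\]
Define
\[
h:=\eps^{-2}\sum_{a=0}^m\sum_{\ell\in\mc B_a}u_{a\ell}u_{a\ell}^*\otimes\ell\;+\;rI\otimes e .
\]

\emph{Step 3: $\TM$ halts.} Evaluate all polynomials at a tuple $T\in\mc C$ of
size $\nu$ with $r(T)=0$. In this step errors are measured in operator norm.
Put
\[
\Phi^0:=\diag(v_a\otimes S_a^{-1})+\eps\,(W_{ab})+\eps^2(D_{ab}).
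\]
For $\ell\in\mc F$, partition $\ell(\Phi^0)$ according to $J_\ell$ and its
complement. By (R1), the block on $J_\ell$ is $\eps^2(\ell(D_{ab}))$. The
off-diagonal block is $\eps(\ell(W_{ac}))+O(\eps^2)$. The complementary block
is $\diag(\ell(v_c)S_c^{-1})+O(\eps)$, which is uniformly positive definite
for small $\eps$. Its Schur complement is
\[
\eps^2\big(\ell(D_{ab})-Q^\ell_{ab}\big)_{a,b\in J_\ell}+O(\eps^3).
\]
By (R2), $\ell(\Phi^0)\succeq-O(\eps^3)I$. For $\ell\in\mc B_a$ we also have
\[
u_{a\ell}^*\,\ell(\Phi^0)\,u_{a\ell}
=\eps^2\big(\ell(D_{aa})-2Q^\ell_{aa}+Q^\ell_{aa}\big)+O(\eps^3)=O(\eps^3).
\]
Let $v_*$ be interior to $C$. Adding a multiple of $v_*\otimes I$ of order
$\eps^3$ to $\Phi^0$ gives $\Phi\in\Cm$ with
$\langle h(T),\Phi\rangle=O(\eps\nu)$ and $\tr e(\Phi)\ge\nu/2$. So there is a
computable $\kappa$ such that, for small $\eps$,
\begin{equation}\label{eq:yes}
\langle h(T),\Phi\rangle\le\kappa\eps\,\tr e(\Phi).
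\end{equation}

\emph{Step 4: $\TM$ does not halt.} We show that $h-\theta^2e$ is positive
for small $\theta$. Otherwise, by \eqref{eq:pair}, there are $T\in\mc C$ and
$\Phi=(\Phi_{ab})\in\Cm$ with $\tr e(\Phi)=1$ and
$\langle h(T),\Phi\rangle<\theta^2$. In this step errors are measured in trace
norm. Put $\rho_a=e(\Phi_{aa})\succeq0$. All terms of
$\langle h(T),\Phi\rangle$ are nonnegative. Hence
$\tr(\rho_0(I_k\otimes r(T)))\le\theta^2$, and for $\ell\in\mc B_a$,
\[
\|\ell(\Phi)u_{a\ell}\|_1\le\big(\tr\ell(\Phi)\big)^{1/2}
\big(\tr u_{a\ell}^*\ell(\Phi)u_{a\ell}\big)^{1/2}=O(\eps\theta).
\]
Block $b$ of this estimate reads
\begin{equation}\label{eq:block}
\ell(\Phi_{ba})=\eps\sum_{c\notin J_\ell}
\frac{\ell(\Phi_{bc})S_c\,\ell(W_{ca})}{\ell(v_c)}+O(\eps\theta).
\end{equation}

In particular, $\lambda(\Phi_{ba})$ and its adjoint $\lambda(\Phi_{ab})$ are
$O(\eps)$ for every fixed $\lambda\in v_a^\perp$. For $a\ne b$, the spaces
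$v_a^\perp$ and $v_b^\perp$ span $E^*$. Therefore
\[
\Phi_{ab}=O(\eps)\quad(a\ne b),\qquad \Phi_{bb}=v_b\otimes\rho_b+O(\eps).
\]
Substituting this into \eqref{eq:block} gives, for $b\neq a$,
\[
\ell(\Phi_{ba})=\eps\,\rho_bS_b\,\ell(W_{ba})+O(\eps\theta).
\]
For $b\in J_\ell$ this uses (R1). By linearity the formula holds for all
$\lambda\in v_a^\perp$ in place of $\ell$. If $\lambda$ also vanishes at
$v_b$, we may exchange $a$ and $b$ and take adjoints. Comparing the two
expressions for $\lambda(\Phi_{ba})$, we obtain
\begin{equation}\label{eq:key}
\rho_bS_b\,\lambda(W_{ba})=\lambda(W_{ba})\,S_a\rho_a+O(\theta)
\qquad(\lambda\in v_a^\perp\cap v_b^\perp).
\end{equation}

In case (A), take $(a,b)=(0,j)$ and $\lambda(w_j)=1$. Then
$\rho_j\alpha_j=\rho_0+O(\theta)$. Taking adjoints shows
$[\rho_j,\alpha_j]=O(\theta)$, and hence $[\rho_0,\alpha_j]=O(\theta)$. Since
$\alpha_j\succeq I$, we also get $\tr\rho_j\le\tr\rho_0+O(\theta)$.

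In case (B), take $(a,b)=(0,1)$. Choosing $\lambda(w)=1$, $\lambda(w')=0$
gives $\rho_1=\rho_0+O(\theta)$. Choosing $\lambda(w)=0$,
$\lambda(w')=1/\tau$ then gives
$[\rho_0,\alpha_1+\mathrm i\alpha_2]=O(\theta)$. Together with its adjoint,
this yields $[\rho_0,\alpha_j]=O(\theta)$ for $j=1,2$.

In both cases $\tr\rho_0\ge\frac13-O(\theta)$. For $\theta$ below a computable
bound, the density matrix $\rho_0/\tr\rho_0$ contradicts
Proposition~\ref{pro:halt}(c).

Fix such a $\theta$. Then fix $\eps\le\theta$ small enough for Step 3 and with
$\kappa\eps<\theta^2/2$. These choices do not require knowing whether $\TM$
halts. By Step 4 and \eqref{eq:yes}, the test $b=h-\theta^2e$ and the number
$\eta=\theta^2/2$ show that $\Delta$ is hard.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Among the polytopes obtained from $\Delta$ by repeatedly taking faces and face
figures, choose one of least dimension outside $\mc J$. It is hard by
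Lemma~\ref{lem:comb} and Proposition~\ref{pro:gadget}. So $\Delta$ is hard by
Lemma~\ref{lem:minor}. Write the test $b+\eta e$ in the coordinates of $E$,
and let $B$ be the pencil from Lemma~\ref{lem:pencil}(a).

If $\TM$ does not halt, then $b+\eta e\succeq\eta I$ at all $T\in\mc C$ and
$X\in\mc D_\Delta$. This gives \eqref{eq:strict}. If $\TM$ halts, some
$X\in\Cm$ violates the test. By a small perturbation and a congruence we can
arrange $e(X)=I$. Then $X\in\mc D_\Delta\setminus\mc P_B$.
\end{proof}

\subsection{Some examples}

\begin{exm}
Let $\Delta=[-1,1]^2$, and let $B(\x,\z)$ be diagonal with the four entries
\[
1+\tfrac1{\sqrt2}(\sigma_1\x_1+\sigma_2\x_2)+\sigma_1\sigma_2\z,\qquad\sigma_1,\sigma_2=\pm1 .
\]
The containment $\mc D_\Delta\subseteq\mc P_B$ is the known fact that two
binary observables become jointly measurable after scaling by $1/\sqrt2$; see
\cite{BN}. With the lifting polynomial $p=\frac14(\x_1\x_2+\x_2\x_1)$, the
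entries of $B(\x,p(\x))$ are
\[
\tfrac12\Big(1+\tfrac1{\sqrt2}(\sigma_1\x_1+\sigma_2\x_2)\Big)^2
+\tfrac14(1-\x_1^2)+\tfrac14(1-\x_2^2).
\]
Since $2(1-\x_j^2)=\sum_\pm(1\mp\x_j)(1\pm\x_j)(1\mp\x_j)$, this is a
certificate \eqref{eq:cert}.
\end{exm}

\begin{exm}
Cutting one corner off the square gives the free pentagon
\[
\mc D_\Delta=\{(X_1,X_2):\ -I\preceq X_1\preceq I,\ \ -I\preceq X_2\preceq I,\ \ X_1+X_2\preceq I\}.
\]
No algorithm decides whether a given free spectrahedrop equals this set. The
number of variables cannot be lowered. In one variable, diagonalization shows
that a free spectrahedrop is determined by its scalar points.
\end{exm}

\begin{exm}
In a member of $\mc J$, each vertex is nonadjacent to at most one other
vertex. So $[-1,1]^n\notin\mc J$ for $n\ge3$, and in those dimensions it is
undecidable whether a free spectrahedrop contains the matrix cube. The same
holds for every product of two or more simplices of positive dimension,
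except the square. It also holds for every simplicial polytope of dimension
at least three that is not a simplex.
\end{exm}

\section{Approximate Containment of Free Spectrahedrops}\label{sc:approx}

Now both sets vary. An algorithm \emph{decides containment up to the factor}
$\gamma\ge1$ if it accepts whenever $\gamma\,\mc P_A\subseteq\mc P_B$, and
rejects whenever $\mc P_A\not\subseteq\mc P_B$.

\subsection{Quadratic lifting polynomials}

The following proof adapts the maximal determinant argument of John and
Lewis, which Pisier \cite{Pis96} brought to operator spaces.

\begin{theorem}\label{thm:quad}
Suppose $A_0\succ0$ and $\mc P_A$ is bounded and symmetric. If
$2\sqrt n\,\mc P_A(n+1)\subseteq\mc P_B$, then \eqref{eq:cert} holds with
$\deg p\le2$ and $\deg V_i\le1$. Hence one semidefinite feasibility problem
decides containment up to the factor $2\sqrt n$.
\end{theorem}

\begin{proof}
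Let $\mc S$ be the set of real matrices
$(\mathrm{Re}\langle X_i\xi,X_j\xi\rangle)_{i,j}$ with $X\in\mc P_A$ and
$\|\xi\|=1$. It is bounded, it is convex by direct sums, and it contains a
positive definite matrix. If $S_*$ maximizes the determinant on its closure,
then $\tr(S_*^{-1}S')\le n$ for all $S'\in\mc S$. Choose $S\in\mc S$ so close
to $S_*$ that $\tr(S^{-1}S')\le2n$ for all $S'\in\mc S$. After a real linear
change of variables, $S=I$. Then $\sum_iX_i^2\preceq2nI$ on $\mc P_A$.

Let $X^0,\xi$ realize $S$. Identify the vectors $X_i^0\xi$ isometrically with
vectors $x_i\in\C^n$. Their Gram matrix $G=(x_i^*x_j)$ satisfies
$G+\overline G=2I$. Put
\[
K_i:=\begin{bmatrix}0&x_i^*\\x_i&0\end{bmatrix},\qquad
V(\x):=\begin{bmatrix}1/\sqrt2\\[1mm](8n)^{-1/2}\sum_jx_j\,\x_j\end{bmatrix}.
\]
Up to a zero summand, $K$ is a compression of
$\left[\begin{smallmatrix}0&X^0\\X^0&0\end{smallmatrix}\right]$, which is
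unitarily equivalent to $X^0\oplus(-X^0)$. So $K\in\mc P_A(n+1)$. Direct
computation, with $G\preceq2I$, gives
\begin{equation}\label{eq:V}
V^*K_iV=\frac{\x_i}{2\sqrt n},\qquad
V^*V=\frac12+\frac1{8n}\sum_{i,j}G_{ij}\x_i\x_j\preceq1\ \text{ on }\mc P_A .
\end{equation}

By hypothesis there is $Z$ with $B(2\sqrt nK,Z)\succeq0$, and there is a real
vector $z^0$ with $B(0,z^0)\succeq0$. Let $p_j:=V^*Z_jV+z_j^0(1-V^*V)$. Then
\[
B(\x,p(\x))=(I\otimes V)^*B(2\sqrt nK,Z)(I\otimes V)+B(0,z^0)\,(1-V^*V).
\]
This is positive semidefinite on $\mc P_A$. Apply Theorem~\ref{thm:hkm} with
$d=1$.
\end{proof}

\subsection{Optimality among all algorithms}

\begin{theorem}\label{thm:gap}
There is an absolute constant $c$ such that the following holds for each
sufficiently large $n$, with $\gamma_n=\sqrt n\,e^{-c\sqrt{\log n}}$. From a
Turing machine $\TM$ one can compute pencils $A,B$, with $A_0\succ0$, that
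define bounded symmetric free spectrahedrops in $n$ variables and satisfy
\[
\TM\text{ halts}\ \Longrightarrow\ \mc P_A\not\subseteq\mc P_B,\qquad
\TM\text{ does not halt}\ \Longrightarrow\ \gamma_n\mc P_A\subseteq\mc P_B .
\]
So no algorithm decides containment up to the factor $\gamma_n$. Moreover,
some such pair with $\gamma_n\mc P_A\subseteq\mc P_B$ has no certificate
\eqref{eq:cert} of any degree.
\end{theorem}

We must turn the tiny gap of Proposition~\ref{pro:halt} into a nearly optimal
one, with a number of terms that does not depend on $\TM$. The product below
is modeled on the $s$-wide replacement product of Ben-Aroya and Ta-Shma
\cite{BT}, which was extended to operators in \cite{JMRW}. Here the auxiliary
space is absorbed into the matrix coefficients, so it costs no terms.

\begin{lemma}\label{lem:amp}
There is an absolute integer constant $c_0\ge1$ with the following property.
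From $\TM$ and integers $s,d\ge2$ one can compute $m=d^{s+1}$ square matrix
polynomials $v_1,\ldots,v_m$ in $\vt$ that are contractive on $\mc C$. If
$\TM$ halts, they are all unitary at some $T\in\mc C$. If $\TM$ does not halt,
then
\[
\Big\|\frac1m\sum_{i=1}^mv_i(T)\otimes\overline{v_i(T)}\Big\|
\le(s+3)\Big(\frac{c_0}{\sqrt d}\Big)^s\qquad\text{for all }T\in\mc C .
\]
\end{lemma}

\begin{proof}
Fix a rational $\eta>0$ with $s(s+1)\eta\le d^{-s/2}$. We first achieve the
bound $\eta$ with an uncontrolled number of terms.

Let $\kappa$ be a positive integer with $r\preceq\kappa$ on $\mc C$. Consider
the $k+2$ polynomials
\[
1,\qquad1-r/\kappa,\qquad\vt_j+\mathrm i(1-\vt_j^2)\quad(1\le j\le k).
\]
On $\mc C$ they are normal contractions. At the tuple of
Proposition~\ref{pro:halt}(a) they are unitary. Evaluate them at $T\in\mc C$,
and let $\Psi(\xi)$ be the average of $w\xi w^*$ over this list. The norm of
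$\Psi$ for $\|\cdot\|_2$ is the norm of the average of $w\otimes\overline w$,
and it is attained at a Hermitian unit vector $\xi$.

Suppose $\|\Psi\|^2\ge1-\beta$. The vectors $w\xi w^*$ have norm at most one,
so their variance is at most $\beta$. One of them is $\xi$. Hence
$\|w\xi w^*-\xi\|_2^2\le2(k+2)\beta$ for each $w$. Now compute in an
eigenbasis of $w$. For $\zeta,\zeta'$ in the closed unit disc we have
$|\zeta-\zeta'|\le|1-\zeta\overline{\zeta'}|$, and for $\zeta,\zeta'\in[0,1]$
we have $1-\zeta\le1-\zeta\zeta'$. It follows that $\|[T_j,\xi]\|_2$ and
$\|r(T)\xi\|_2$ are $O(\sqrt\beta)$.

By Proposition~\ref{pro:halt}(b), there is a computable $\beta>0$ such that
$\|\Psi\|^2\le1-\beta$ for all $T\in\mc C$, unless $\TM$ halts. Let
$w_1,\ldots,w_M$ be all products of a large fixed length from the list. If
$\TM$ does not halt, then
\begin{equation}\label{eq:base}
\Big\|\frac1M\sum_{\mu=1}^Mw_\mu(T)\otimes\overline{w_\mu(T)}\Big\|\le\eta
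\qquad(T\in\mc C).
\end{equation}

Next let $N$ be a large multiple of $M$. Let $P_1,\ldots,P_M$ be diagonal
projections of rank $N/M$ with sum $I_N$, and put
$W=\sum_\mu P_\mu\otimes w_\mu$. For $N\times N$ unitaries $U_{j,i}$, where
$0\le j\le s$ and $1\le i\le d$, define
\[
v_{i_0\ldots i_s}:=U_{s,i_s}W\,U_{s-1,i_{s-1}}W\cdots W\,U_{0,i_0}.
\]
These are contractive on $\mc C$, and unitary wherever all $w_\mu$ are. With
$\mathbf W=W(T)\otimes\overline{W(T)}$ and
$H_j=\frac1d\sum_iU_{j,i}\otimes\overline{U_{j,i}}$, the operator to be
estimated is
\begin{equation}\label{eq:prod}
H_s\mathbf WH_{s-1}\cdots\mathbf WH_0 .
\end{equation}
Let $\Pi$ be the projection of $\C^N\otimes\C^N$ onto the line through
$\sum_le_l\otimes e_l$. Then $H_j=\Pi+R_j$ with $R_j=H_j(I-\Pi)$, and
$\|R_j\|\le1$.

Take the $U_{j,i}$ independent and Haar distributed. By the theorem of
Hastings \cite{Has}, in the form given by Pisier \cite{Pis14}, there is an
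absolute $c_0$ such that $\|R_j\|<c_0/\sqrt d$ with probability at least $1/2$
for all large $N$. So this holds for all $j$ with probability at least
$2^{-s-1}$.

For $0\le a<b\le s$, since $\Pi$ has rank one, we can write
\[
\Sigma_{ab}:=\Pi\,\mathbf WH_{b-1}\mathbf W\cdots H_{a+1}\mathbf W\,\Pi
=\Pi\otimes\sum_{\mu,\mu'}c^{ab}_{\mu\mu'}\,w_\mu(T)\otimes\overline{w_{\mu'}(T)} .
\]
Here $\mu,\mu'$ are words of length $b-a$ in $\{1,\ldots,M\}$, and $w_\mu$ is
the corresponding product. The scalars $c^{ab}_{\mu\mu'}$ do not depend on
$T$. Since $\mathbb EH_j=\Pi$, their expectations are
$\delta_{\mu\mu'}M^{a-b}$. Each is an average of normalized traces of words of
bounded length in the $U_{j,i}$, their adjoints and the projections. So it is
$O(N^{-1/2})$-Lipschitz for the Hilbert--Schmidt metric. By concentration of
measure on unitary groups \cite{Mec}, it converges in probability to its
expectation as $N\to\infty$.

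Thus for large $N$ there are unitaries with
\[
\|R_j\|<c_0/\sqrt d\quad\text{for all }j,\qquad
\sum_{\mu,\mu'}\big|c^{ab}_{\mu\mu'}-\delta_{\mu\mu'}M^{a-b}\big|<\eta
\quad\text{for all }a<b .
\]
These conditions are open and decidable, and unitaries over $\Q(\mathrm i)$
are dense. So such unitaries can be found by search. If $\TM$ does not halt,
\eqref{eq:base} now gives $\|\Sigma_{ab}\|\le2\eta$ for all $T\in\mc C$.

Expand \eqref{eq:prod} using $H_j=\Pi+R_j$. There are $s+2$ terms with at most
one factor $\Pi$, and each has norm at most $(c_0/\sqrt d)^s$. Group the other
terms by the positions $a<b$ of their first and last $\Pi$. Each group sums to
$\Sigma_{ab}$ multiplied on both sides by contractions. The groups contribute
at most $s(s+1)\eta\le d^{-s/2}$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply Lemma~\ref{lem:amp} with $s=\lceil\sqrt{\log n}\rceil$ and
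$d=\lfloor(n/2)^{1/(s+1)}\rfloor$. Then $2m\le n$ and, for a suitable absolute
constant $c$,
\[
\gamma:=\frac{d^{s/2}}{(s+3)c_0^s}\ge2\gamma_n .
\]
Let $f_1,\ldots,f_n$ list the Hermitian polynomials $\mathrm{Re}\,v_i$ and
$\mathrm{Im}\,v_i$, followed by zeros. At every $T$,
\[
\sum_lf_l\otimes\overline{f_l}=\mathrm{Re}\sum_iv_i\otimes\overline{v_i}.
\]
Put $a_l^0=f_l\oplus E_{ll}$, where the $E_{ll}$ are the diagonal $n\times n$
matrix units, and put $a_l=a_l^0\oplus(-a_l^0)$. Let $A$ be the pencil of
Lemma~\ref{lem:pencil}(b). Since $\mc C$ is closed under entrywise
conjugation, Lemma~\ref{lem:pencil}(a) gives a pencil $B$ with
\[
\mc P_B=\Big\{X:\ \sum_lX_l\otimes\overline{a_l(T)}\preceq\tfrac m2I
\ \text{ for all }T\in\mc C\Big\}.
\]
This set is symmetric, and the summands $E_{ll}$ make it bounded.

If $\TM$ halts, choose $T$ at which all $v_i$ are unitary. Then $m$ is an
eigenvalue of $\sum_la_l(T)\otimes\overline{a_l(T)}$. So
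$a(T)\in\mc P_A\setminus\mc P_B$.

If $\TM$ does not halt, apply Lemma~\ref{lem:amp} at $T\oplus T'$. The blocks
that involve the $E_{ll}$ have norm at most $1\le m/\gamma$. Hence
\[
\Big\|\sum_la_l(T)\otimes\overline{a_l(T')}\Big\|\le m/\gamma
\qquad\text{for all }T,T'\in\mc C .
\]
By Lemma~\ref{lem:pencil}(b), $\frac\gamma2\mc P_A\subseteq\mc P_B$. The last
assertion follows because certificates can be enumerated, while the machines
that do not halt cannot.
\end{proof}

\section{Conclusions and discussion}\label{sc:con}

For matrix variables, lifting polynomials are essentially as strong as any
algorithm in the two settings considered here. On a free polytope, they
certify all strict containments exactly when containment is decidable. On
symmetric free spectrahedrops, degree two already attains the best computable
factor, up to $n^{o(1)}$.

\subsection{The case of tensor norms}

Kirchberg's conjecture asserted that the minimal and maximal norms agree on
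$C^*(\mathbb F_\infty)\otimes C^*(\mathbb F_\infty)$. Let $\kappa(n)$ be the
supremum of $\|\tau\|_{\max}/\|\tau\|_{\min}$ over nonzero sums $\tau$ of $n$
elementary tensors. For $B(H)\otimes B(H)$, this kind of quantity was studied
by Junge and Pisier \cite{JP}. We refer to \cite{Pis20} for the standard facts
used below.

\begin{cor}\label{cor:kirch}
For large $n$, we have $\sqrt n\,e^{-c\sqrt{\log n}}\le\kappa(n)\le6\sqrt n$.
\end{cor}

\begin{proof}
Let $\mc U$ be the universal unital $C^*$-algebra of $k$ Hermitian
contractions. With the $v_i$ from the proof of Theorem~\ref{thm:gap}, consider
$\tau=\sum_iv_i\otimes\overline{v_i}$ in
$\mc U^{N\times N}\otimes\mc U^{N\times N}$, where the bar conjugates
coefficients. If $\TM$ halts, then $\|\tau\|_{\max}\ge m$. The inequality
$\|\tau\|_{\max}<m$ is recursively enumerable, by a search for sums of
Hermitian squares \cite{FNT14,HM}. So it must also fail for some $\TM$ that
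does not halt. For this machine $\|\tau\|_{\min}\le m/\gamma$, since $\mc U$
is residually finite-dimensional. The algebra $\mc U^{N\times N}$ has the
lifting property. So a surjection onto it from $C^*(\mathbb F_\infty)$ has a
unital completely positive section. Applying the section to both factors
preserves both norms, which proves the lower bound.

For the upper bound, first let $\tau=\sum_{i\le n}a_i\otimes b_i$ with
Hermitian factors and linearly independent $a_i$. Repeat the construction of
\eqref{eq:V} with direct sums of copies of $\pm a$ in place of $\mc P_A$. It
gives matrices $K_i$ with $\|\sum K_i\otimes b_i\|\le\|\tau\|_{\min}$. It also
gives a completely positive contraction from a matrix algebra into
$C^*(\mathbb F_\infty)$ that sends $2\sqrt nK_i$ to $a_i$. Hence
$\|\tau\|_{\max}\le2\sqrt n\,\|\tau\|_{\min}$. The real and imaginary parts of
a general $\tau$ are sums of at most $2n$ such terms, and $4\sqrt2<6$.
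\end{proof}

\subsection{Some open questions}

\begin{ques}
Can the factor $e^{-c\sqrt{\log n}}$ in Theorem~\ref{thm:gap} be replaced by
a constant? What is the best computable factor when the inner set is the
matrix cube?
\end{ques}

The proof of Lemma~\ref{lem:amp} loses a constant at each of its $s+1$ steps,
and one step gives no decay. Removing the loss seems to need a different
construction.

\begin{ques}
For which bounded free spectrahedra, beyond free polytopes, does
\eqref{eq:strict} always imply \eqref{eq:cert}? Is this again equivalent to
the decidability of containment?
\end{ques}

\begin{ques}
Is there a small explicit pencil $B$ that satisfies \eqref{eq:strict} on the
free pentagon and has no lifting polynomials?
\end{ques}

Such pencils exist by Corollary~\ref{cor:main}, but those obtained through
Theorem~\ref{thm:mip} are very large.

\begin{thebibliography}{99}

\bibitem{BT} A.~Ben-Aroya and A.~Ta-Shma, A combinatorial construction of
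almost-Ramanujan graphs using the zig-zag product, \emph{SIAM J. Comput.} 40 (2011).

\bibitem{BTN} A.~Ben-Tal and A.~Nemirovski, On tractable approximations of
uncertain linear matrix inequalities affected by interval uncertainty,
\emph{SIAM J. Optim.} 12 (2002).

\bibitem{BN} A.~Bluhm and I.~Nechita, Joint measurability of quantum effects
and the matrix diamond, \emph{J. Math. Phys.} 59 (2018).

\bibitem{DDSS} K.~Davidson, A.~Dor-On, O.~Shalit and B.~Solel, Dilations,
inclusions of matrix convex sets, and completely positive maps,
\emph{Int. Math. Res. Not.} (2017).

\bibitem{Ev} E.~Evert, The Arveson boundary of a free quadrilateral is given
by a noncommutative variety, \emph{Oper. Matrices} 15 (2021).

\bibitem{FKP} D.~Farenick, A.~Kavruk and V.~Paulsen, $C^*$-algebras with the
weak expectation property and a multivariable analogue of Ando's theorem on
the numerical radius, \emph{J. Operator Theory} 70 (2013).

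\bibitem{FKPT} D.~Farenick, A.~Kavruk, V.~Paulsen and I.~Todorov, Operator
systems from discrete groups, \emph{Comm. Math. Phys.} 329 (2014).

\bibitem{FNT14} T.~Fritz, T.~Netzer and A.~Thom, Can you compute the operator
norm?, \emph{Proc. Amer. Math. Soc.} 142 (2014).

\bibitem{FNT17} T.~Fritz, T.~Netzer and A.~Thom, Spectrahedral containment and
operator systems with finite-dimensional realization,
\emph{SIAM J. Appl. Algebra Geom.} 1 (2017).

\bibitem{Has} M.~Hastings, Random unitaries give quantum expanders,
\emph{Phys. Rev. A} 76 (2007).

\bibitem{HKM12} J.~W.~Helton, I.~Klep and S.~McCullough, The convex
Positivstellensatz in a free algebra, \emph{Adv. Math.} 231 (2012).

\bibitem{HKM13} J.~W.~Helton, I.~Klep and S.~McCullough, The matricial
relaxation of a linear matrix inequality, \emph{Math. Program.} 138 (2013).

\bibitem{HKM17} J.~W.~Helton, I.~Klep and S.~McCullough, The tracial
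Hahn--Banach theorem, polar duals, matrix convex sets, and projections of free
spectrahedra, \emph{J. Eur. Math. Soc.} 19 (2017); arXiv:1407.8198.

\bibitem{HM} J.~W.~Helton and S.~McCullough, A Positivstellensatz for
non-commutative polynomials, \emph{Trans. Amer. Math. Soc.} 356 (2004).

\bibitem{JMRW} F.~G.~Jeronimo, T.~Mittal, S.~Roy and A.~Wigderson, Almost
Ramanujan expanders from arbitrary expanders via operator amplification,
\emph{Proc. 63rd IEEE FOCS} (2022).

\bibitem{JNVWY} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright and H.~Yuen,
$\mathrm{MIP}^*=\mathrm{RE}$, arXiv:2001.04383.

\bibitem{JP} M.~Junge and G.~Pisier, Bilinear forms on exact operator spaces
and $B(H)\otimes B(H)$, \emph{Geom. Funct. Anal.} 5 (1995).

\bibitem{Kav} A.~Kavruk, The weak expectation property and Riesz
interpolation, arXiv:1201.5414.

\bibitem{Kel} K.~Kellner, Containment problems for projections of polyhedra
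and spectrahedra, arXiv:1509.02735.

\bibitem{KTT} K.~Kellner, T.~Theobald and C.~Trabandt, Containment problems
for polytopes and spectrahedra, \emph{SIAM J. Optim.} 23 (2013).

\bibitem{KKR} J.~Kempe, A.~Kitaev and O.~Regev, The complexity of the local
Hamiltonian problem, \emph{SIAM J. Comput.} 35 (2006).

\bibitem{Kir} E.~Kirchberg, On non-semisplit extensions, tensor products and
exactness of group $C^*$-algebras, \emph{Invent. Math.} 112 (1993).

\bibitem{KN} I.~Klep and J.~Nie, A matrix Positivstellensatz with lifting
polynomials, \emph{SIAM J. Optim.} 30 (2020); arXiv:1801.04947.

\bibitem{Mec} E.~Meckes, \emph{The Random Matrix Theory of the Classical
Compact Groups}, Cambridge Univ. Press, 2019.

\bibitem{MSZ} A.~Mehta, W.~Slofstra and Y.~Zhao, Positivity is undecidable in
tensor products of free algebras, arXiv:2312.05617.

\bibitem{Pis96} G.~Pisier, The operator Hilbert space $OH$, complex
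interpolation and tensor norms, \emph{Mem. Amer. Math. Soc.} 122 (1996).

\bibitem{Pis14} G.~Pisier, Quantum expanders and geometry of operator spaces,
\emph{J. Eur. Math. Soc.} 16 (2014).

\bibitem{Pis20} G.~Pisier, \emph{Tensor Products of $C^*$-Algebras and
Operator Spaces: The Connes--Kirchberg Problem}, Cambridge Univ. Press, 2020.

\end{thebibliography}

\end{document}
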